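# Uniting Two Output-Feedback Hybrid Controllers: A Short Stability Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanfelice and Prieur unite a local and a global output-feedback hybrid controller by means of two norm estimators and a timer. We give a short proof of their semi-global stability theorem, under their output-to-state stability assumptions. The parameters are chosen so that the first hand-over to the local controller is final. The target set is then stable, every solution from the prescribed compact set switches at most twice, and every complete one converges. Maximal solutions are complete unless the active controller reaches a point from which it cannot continue. The original proof takes this existence property for granted, and an example shows that the theorem is false without it. Our supervisor differs from the original only in its handling of controller jumps. For the original supervisor, the same proof gives convergence of all complete non-Zeno solutions from the prescribed set, and a second example shows that Zeno solutions need not converge.

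## I. Introduction

### Background and Motivation

A controller that works well near a target may fail far from it. The uniting problem asks how to combine it with a second controller that brings the state within its reach. Hybrid solutions for state feedback were given in [2], [3]. With output feedback, the supervisor cannot see where the state is and must rely on an estimate of its norm [5], [6]. Prieur and Teel [4] used such an estimate to unite continuous-time controllers for input-output-to-state stable plants. Related schemes have since been developed for semi-global controllers [7] and for observers [8].

Sanfelice and Prieur [1] consider a plant

$$\mathcal P:\qquad \dot\xi=f_p(\xi,u_p),\qquad \xi\in\mathbb R^{n_p},\quad u_p\in\mathbb R^{m_p},\tag{1}$$

and two hybrid controllers with different attractors. They assume output-to-state stability (OSS) only for the two individual closed loops. Their main result, [1, Theorem 3.5], states that a supervisor can stabilize the target with a basin of attraction containing any given compact set. The proof rules out an infinite sequence of switches by contradiction, composing the decay estimates of both controllers over a switching cycle. We know of no other proof.

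### Contributions

We replace that argument by a direct one. While the local controller flows, its estimator stays below the switching threshold. This alone confines the plant to a known compact set until the global controller takes over. One choice of the timer threshold then makes the return to the local controller final. The only estimate needed is a scalar linear comparison, and no stability, invariance or converse theorem is invoked.

The supervisor, the estimators and the bound in Lemma 3.2(a) come from [1], which builds on [4]–[6]. So does the idea that a long stay with the global controller ends the switching. What is new is the argument just described, the explicit parameters and two-switch bound that it gives, and the treatment of three degenerate cases in which the theorem fails as printed.

- *Dead ends.* The assumptions of [1] allow a solution of the local closed loop to stop. Completeness therefore needs the existence of solutions, which the proof in [1] asserts at its outset. No supervisor can remove this need (Section IV-A).
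- *Zeno solutions.* A controller that jumps forever can freeze the timer of [1] (Section IV-B). We let the timer count jumps, and we allow controller jumps only where the supervisor allows flow. No non-Zeno hypothesis is then needed. Corollary 3.6 covers the unmodified supervisor.
- *Initialization.* The supervisor of [1] can neither flow nor switch unless its idle variables are at rest. Our solutions start at such points, and Remark 3.5 covers all others with one initial reset.

### Organization of the paper

Section II fixes the framework. Section III contains the assumptions, the supervisor, and the theorem with its proof. Section IV gives the two examples.

We write $|x|_S$ for the Euclidean distance from $x$ to a set $S$. A function $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero. It is of class $\mathcal K_\infty$ if it is also unbounded.

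## II. Hybrid Systems Preliminaries

We use the framework of [9]. A hybrid system flows by $\dot\chi=F(\chi)$ on a set $C$ and jumps by $\chi^+\in G(\chi)$ from a set $D$. It is *well posed* if $C$ and $D$ are closed, $F$ is continuous on $C$, and $G$ is outer semicontinuous, locally bounded and nonempty on $D$.

A solution $\chi(t,j)$ starts in $C\cup D$ and is indexed by ordinary time $t$ and the number of jumps $j$. It is locally absolutely continuous in $t$. It is *maximal* if it cannot be extended, *complete* if $t+j$ is unbounded on its domain, and *Zeno* if it is complete with $t$ bounded. It *converges* to $S$ if $|\chi(t,j)|_S\to0$ as $t+j\to\infty$. A set $S$ is *stable* if for each $\eta>0$ there is $\delta>0$ such that solutions starting within $\delta$ of $S$ stay within $\eta$ of $S$.

A *dead end* is a point from which no solution can jump or flow for a positive time.

Let $\varepsilon\in(0,1]$. If a scalar $w(t,j)$ satisfies $\dot w\le-\varepsilon w$ almost everywhere during flows and $w^+\le(1-\varepsilon)w$ at jumps, then

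$$w(t,j)\le e^{-\varepsilon t}(1-\varepsilon)^j\,w(0,0),\tag{2}$$

with $0^0=1$. This follows by induction on $j$, since $e^{\varepsilon t}w$ does not increase during flows.

## III. Uniting the Controllers with a Hybrid Supervisor

### A. Problem statement and assumptions

For $i\in\{0,1\}$, the controller $\mathcal K_i$ has state $\zeta_i\in\mathbb R^{n_c}$ and measures only $h_i(\xi)$. Connected to (1), it gives a hybrid system $(\mathcal P,\mathcal K_i)$ with state $x_i=(\xi,\zeta_i)$:

$$\dot x_i=f_i(x_i)\quad(x_i\in C_i),\qquad\qquad x_i^+\in g_i(x_i)\quad(x_i\in D_i).$$

Jumps leave $\xi$ unchanged. The goal is to stabilize a compact set $\mathcal A_0$ for the plant by switching between the local controller $\mathcal K_0$ and the global controller $\mathcal K_1$. The following is [1, Assumption 3.1], with its OSS-Lyapunov functions written out.

**Assumption 3.1.** For $i\in\{0,1\}$, the system $(\mathcal P,\mathcal K_i)$ is well posed, the sets $\mathcal A_i\subset\mathbb R^{n_p}$ and $\Phi_i\subset\mathbb R^{n_c}$ are nonempty and compact, and $h_i$ is continuous and vanishes on $\mathcal A_i$. There are a smooth function $V_i$, functions $\alpha_{i,1},\alpha_{i,2}$ of class $\mathcal K_\infty$ and $\gamma_i$ of class $\mathcal K$, and $\varepsilon_i\in(0,1]$ such that

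$$\alpha_{i,1}(|x_i|_{\mathcal A_i\times\Phi_i})\le V_i(x_i)\le\alpha_{i,2}(|x_i|_{\mathcal A_i\times\Phi_i})\qquad\text{for all }x_i,\tag{3}$$

$$\langle\nabla V_i(x_i),f_i(x_i)\rangle\le-\varepsilon_iV_i(x_i)+\gamma_i(|h_i(\xi)|)\qquad\text{for }x_i\in C_i,\tag{4}$$

$$V_i(g)\le(1-\varepsilon_i)V_i(x_i)+\gamma_i(|h_i(\xi)|)\qquad\text{for }x_i\in D_i,\ g\in g_i(x_i).\tag{5}$$

In addition:

1. The set $\mathcal A_0\times\Phi_0$ is stable for $(\mathcal P,\mathcal K_0)$. For some $\varepsilon_{0,b}>0$, every maximal solution from $\{V_0\le\varepsilon_{0,b}\}$ is complete and converges to $\mathcal A_0\times\Phi_0$.
2. Every maximal solution of $(\mathcal P,\mathcal K_1)$ is complete and converges to $\mathcal A_1\times\Phi_1$.
3. There are $\varepsilon_{0,a}\in(0,\varepsilon_{0,b})$ and $\varepsilon_{1,b}>0$ such that $\gamma_0(|h_0(\xi)|)<\varepsilon_0\varepsilon_{0,a}$ along every solution of $(\mathcal P,\mathcal K_0)$ from $\Gamma\times\Phi_0$, where
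$$\Gamma:=\{\xi: V_1(\xi,\zeta_1)\le\varepsilon_{1,b}\ \text{ for all }\zeta_1\in\Phi_1\}.$$

In [1], the set $\Gamma$ can be read with "for some" or "for all". We use the reading that assumes less.

### B. Control strategy

The supervisor has a mode $q$, estimators $z_0,z_1$ and a timer $\tau$. Its design parameters are $\varepsilon_{1,a}>0$ and $\tau^*>0$. The closed-loop state is

$$\chi=(\xi,\zeta_0,\zeta_1,z_0,z_1,q,\tau)\in X:=\mathbb R^{n_p}\times\mathbb R^{n_c}\times\mathbb R^{n_c}\times\mathbb R_{\ge0}^2\times\{0,1\}\times\mathbb R_{\ge0}.$$

The idle variables are at rest on the sets

$$X_0:=\{q=0,\ \zeta_1\in\Phi_1,\ z_1=\tau=0\},\qquad X_1:=\{q=1,\ \zeta_0\in\Phi_0,\ z_0=0\}.$$

The supervisor lets the active controller run on $C_s$ and may switch on $D_s$, where

$$C_s:=\{\chi\in X_0: z_0\le\varepsilon_{0,a}\}\cup\{\chi\in X_1: z_1\ge\varepsilon_{1,a}\text{ or }\tau\le\tau^*\},$$

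$$D_s:=\{\chi\in X_0: z_0\ge\varepsilon_{0,a}\}\cup\{\chi\in X_1: z_1\le\varepsilon_{1,a}\text{ and }\tau\ge\tau^*\}.$$

The closed loop $\mathcal H_{cl}$ has three kinds of motion. Variables that are not listed stay constant.

- *Flow*, when $\chi\in C_s$ and $x_q\in C_q$:
$$\dot x_q=f_q(x_q),\qquad \dot z_q=-\varepsilon_qz_q+\gamma_q(|h_q(\xi)|),\qquad\dot\tau=q.$$
- *Controller jump*, when $\chi\in C_s$ and $x_q\in D_q$:
$$x_q^+\in g_q(x_q),\qquad z_q^+=(1-\varepsilon_q)z_q+\gamma_q(|h_q(\xi)|),\qquad\tau^+=\tau+q.$$
- *Switch*, when $\chi\in D_s$:
$$\zeta_0^+\in\Phi_0,\qquad\zeta_1^+\in\Phi_1,\qquad z_0^+=z_1^+=\tau^+=0,\qquad q^+=1-q.$$

The supervisor sees the plant only through $h_q(\xi)$. Solutions start and remain in $X_0\cup X_1=C_s\cup D_s$. The system is well posed, since the three rules have closed domains and inherit the regularity of $f_i$ and $g_i$.

The closed loop of [1], which we denote by $\mathcal H^\circ_{cl}$, differs only in its controller jumps. These do not require $\chi\in C_s$, and they leave $\tau$ unchanged. For continuous-time controllers the two systems coincide.

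A *phase* of a solution is a maximal portion on which $q$ is constant. We measure time in each phase from its beginning. Along a phase in mode $i$, the component $x_i$ is a solution of $(\mathcal P,\mathcal K_i)$, unless the phase is a single point, in which case the estimates below are trivial.

**Lemma 3.2.** *Under Assumption 3.1, the following hold along every phase in mode $i$.*

*(a) $V_i(x_i(t,j))\le z_i(t,j)+e^{-\varepsilon_i(t+j)}V_i(x_i(0,0))$.*

*(b) If $z_i(0,0)<c$ and $\gamma_i(|h_i(\xi)|)<\varepsilon_ic$ throughout, then $z_i<c$ throughout.*

*(c) If the phase is complete and $x_i$ converges to $\mathcal A_i\times\Phi_i$, then $z_i\to0$.*

*Proof.* By (4) and (5), the bound (2) applies to $w=V_i-z_i$. Since $z_i(0,0)\ge0$ and $1-\varepsilon_i\le e^{-\varepsilon_i}$, this gives (a).

While $\gamma_i(|h_i(\xi)|)<\varepsilon_ic$, the function $w=z_i-c$ satisfies $\dot w<-\varepsilon_iw$ and $w^+<(1-\varepsilon_i)w$. A negative $w$ therefore stays negative, which gives (b).

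In (c) we have $h_i(\xi)\to0$. For each $c>0$ the same inequalities thus hold from some time on, and (2) gives $\limsup z_i\le c$. ∎

### C. Nominal properties of the closed-loop system

As in [1], the target set is

$$\mathcal A_s:=\mathcal A_0\times\Phi_0\times\Phi_1\times\{0\}\times\{0\}\times\{0\}\times\{0\}.$$

**Theorem 3.3 (semi-global asymptotic stability).** *Suppose Assumption 3.1 holds. For each compact $\mathcal M\subset X$ there are $\varepsilon_{1,a},\tau^*>0$ for which $\mathcal H_{cl}$ has the following properties.*

*(i) Every solution from $\mathcal M$ switches at most twice.*

*(ii) Every complete solution from $\mathcal M$ converges to $\mathcal A_s$.*

*(iii) The set $\mathcal A_s$ is stable.*

*(iv) Every maximal solution is complete, unless it ends with $x_q$ at a dead end of $(\mathcal P,\mathcal K_q)$.*

*In particular, if the two individual closed loops have no dead ends, then $\mathcal A_s$ is asymptotically stable, and every maximal solution from $\mathcal M$ is complete and converges to $\mathcal A_s$.*

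*Proof.* Enlarge $\mathcal M$ so that it contains a neighborhood of $\mathcal A_s$ in $X$. The last assertion will then follow from (ii)–(iv). Let $v_0$, $v_1$ and $\bar\tau$ be the maxima of $V_0(x_0)$, $V_1(x_1)$ and $\tau$ over $\mathcal M$. Define a compact set and a constant by

$$N:=\{\xi:\alpha_{0,1}(|\xi|_{\mathcal A_0})\le\varepsilon_{0,a}+v_0\},\qquad R:=\max\Big\{v_1,\ \max_{N\times\Phi_1}V_1\Big\}.$$

Choose first $\varepsilon_{1,a}>0$ and then $\tau^*>\bar\tau$ so that

$$\alpha_{1,2}\big(\alpha_{1,1}^{-1}(2\varepsilon_{1,a})\big)\le\varepsilon_{1,b},\qquad R\,e^{-\varepsilon_1(\tau^*-\bar\tau)}\le\varepsilon_{1,a}.\tag{6}$$

*(i)* Consider the first phase in mode 1, if there is one. We claim that it starts with $V_1\le R$ and $\tau\le\bar\tau$. This is clear if it is the initial phase. Otherwise it follows an initial phase in mode 0, which starts with $\xi\in N$. While that phase flows we have $z_0\le\varepsilon_{0,a}$, so Lemma 3.2(a) and (3) give $\xi\in N$. Jumps do not move $\xi$. Hence the switch lands at $x_1\in N\times\Phi_1$ and $\tau=0$, which proves the claim.

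Suppose this phase in mode 1 ends with a switch, at time $(t,j)$. Then $z_1\le\varepsilon_{1,a}$. Also $t+j\ge\tau^*-\bar\tau$, because $\tau$ grows no faster than $t+j$. Lemma 3.2(a) and (6) give $V_1(x_1)\le2\varepsilon_{1,a}$. By (3) and (6), for every $\zeta\in\Phi_1$,

$$V_1(\xi,\zeta)\le\alpha_{1,2}(|\xi|_{\mathcal A_1})\le\alpha_{1,2}\big(\alpha_{1,1}^{-1}(2\varepsilon_{1,a})\big)\le\varepsilon_{1,b}.$$

The next phase therefore starts with $x_0\in\Gamma\times\Phi_0$ and $z_0=0$. Item 3 of Assumption 3.1 and Lemma 3.2(b) give $z_0<\varepsilon_{0,a}$ throughout it, so there is no further switch.

*(ii)* By (i), a complete solution from $\mathcal M$ has a last phase, which is complete. The rules for flows and controller jumps show that

> (∗) this phase is in $C_s$ at arbitrarily large $t+j$, and $\tau\to\infty$ along it if $q=1$.

If $q=1$, item 2 and Lemma 3.2(c) give $z_1\to0$. Then eventually $z_1<\varepsilon_{1,a}$ and $\tau>\tau^*$, contradicting (∗).

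So $q=0$, and $z_0\le\varepsilon_{0,a}<\varepsilon_{0,b}$ at arbitrarily large $t+j$. By Lemma 3.2(a), $V_0\le\varepsilon_{0,b}$ at some time. Item 1 now shows that $x_0$ converges to $\mathcal A_0\times\Phi_0$, and Lemma 3.2(c) gives $z_0\to0$. The other variables are at rest, so $\chi$ converges to $\mathcal A_s$.

*(iii)* Let $0<\eta<\varepsilon_{0,a}$. Use item 1 and the continuity of $h_0$, which vanishes on $\mathcal A_0$, to choose $0<\delta<\min\{\eta,1\}$ with the following property. Solutions of $(\mathcal P,\mathcal K_0)$ that start within $\delta$ of $\mathcal A_0\times\Phi_0$ stay within $\eta$ of it and satisfy $\gamma_0(|h_0(\xi)|)<\varepsilon_0\eta$.

A solution with $|\chi(0,0)|_{\mathcal A_s}\le\delta$ starts in mode 0 with $z_0<\eta$. By Lemma 3.2(b), $z_0<\eta<\varepsilon_{0,a}$ throughout its first phase, so it never switches. Its idle variables are constant, and hence $|\chi|_{\mathcal A_s}\le2\eta$ at all times.

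*(iv)* This is the usual continuation argument (cf. [9]). Let $\chi$ be maximal and not complete, and suppose its last interval of flow is open on the right. Then $x_q$ is bounded on that interval. For $q=0$ this follows from Lemma 3.2(a), since $z_0\le\varepsilon_{0,a}$. For $q=1$, an unbounded $x_1$ would be a maximal incomplete solution of $(\mathcal P,\mathcal K_1)$, contrary to item 2. So $\chi$ and $\dot\chi$ are bounded on the interval, and $\chi$ extends to its endpoint, contradicting maximality.

Thus $\chi$ has a last point. It lies in $X_q\setminus D_s$, since otherwise a switch would extend $\chi$. This set is contained in $C_s$ and is relatively open in $X_q$. Any jump of $(\mathcal P,\mathcal K_q)$ from $x_q$, or a short enough piece of any flow from $x_q$, would therefore extend $\chi$. So $x_q$ is a dead end. ∎

**Remark 3.4.** The inequalities (6) are a complete design procedure. The threshold $\varepsilon_{1,a}$ can be chosen independently of $\mathcal M$, and $\tau^*-\bar\tau$ need only grow logarithmically with $R$.

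The proof and design procedure in [1] use instead a bound on all solutions of $(\mathcal P,\mathcal K_0)$ from $\mathcal M$. OSS does not supply such a bound. For instance, $\dot\xi=\xi^3-\xi$ with output $\xi$ is OSS and locally asymptotically stable, yet it has unbounded solutions. The proof of (i) needs a bound only while the supervisor lets $\mathcal K_0$ flow.

**Remark 3.5.** To have solutions from the points of $X$ outside $X_0\cup X_1$ as well, add a jump from those points that puts the idle variables at rest and changes nothing else. This jump can occur only as the first event. It maps $\mathcal M\setminus(X_0\cup X_1)$ into a compact set $\mathcal M'\subset X_0\cup X_1$, and it does not increase the distance to $\mathcal A_s$. Applying Theorem 3.3 to $\mathcal M\cup\mathcal M'$ gives the same conclusions from every point of $\mathcal M$. We left this jump out of $\mathcal H_{cl}$ because the set that enables it is not closed.

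### D. The original supervisor

**Corollary 3.6.** *Suppose Assumption 3.1 holds, let $\mathcal M\subset X$ be compact, and choose the parameters as in the proof of Theorem 3.3. Then $\mathcal H^\circ_{cl}$ satisfies (i) and (iii). It satisfies (ii) for non-Zeno solutions and (iv) for solutions starting in $X_0\cup X_1$.*

*In particular, suppose the individual closed loops have neither dead ends nor Zeno solutions. Then $\mathcal A_s$ is stable for $\mathcal H^\circ_{cl}$, and every maximal solution from $\mathcal M\cap(X_0\cup X_1)$ is complete and converges to $\mathcal A_s$.*

*Proof.* Lemma 3.2 and the proofs of (i), (iii) and (iv) apply word for word. The proof of (ii) uses the two modifications only through (∗). A complete non-Zeno solution flows at arbitrarily large $t$, flows take place in $C_s$, and $\dot\tau=1$ in mode 1. So (∗) holds for such a solution.

Finally, by (i), a Zeno solution from $\mathcal M$ would have a last phase that is a Zeno solution of $(\mathcal P,\mathcal K_q)$. ∎

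## IV. Examples

Both examples have a scalar plant and static controllers, with $\mathcal A_0=\{0\}$, $h_0(\xi)=\xi$, $V_i=h_i^2$ and $\varepsilon_0=\varepsilon_1=\varepsilon_{1,b}=1$.

### A. Dead ends must be excluded

Let $\dot\xi=1+(\xi-2)u_p$, with $\mathcal A_1=\{3\}$, $h_1(\xi)=\xi-3$ and $D_0=D_1=\emptyset$.

The controller $\mathcal K_0$ applies $u_p=(1+\xi)/\max\{2-\xi,1\}$ on $C_0=[-1,1]$, which gives $\dot\xi=-\xi$. The controller $\mathcal K_1$ applies $u_p=-1$ on $C_1=\mathbb R$, which gives $\dot\xi=3-\xi$.

Assumption 3.1 holds with $\gamma_i(s)=s/10$, $\varepsilon_{0,a}=1/2$ and $\varepsilon_{0,b}=1$. Indeed, $\Gamma=[2,4]$ consists of dead ends of $(\mathcal P,\mathcal K_0)$, and $\gamma_0(|\xi|)<1/2$ on $\Gamma$.

However, $w=\xi-2$ satisfies $\dot w=1+u_pw$, so a positive $w$ stays positive under every locally integrable input. No feedback of any kind steers $\xi=3$ to $\mathcal A_0$. The exception in Theorem 3.3(iv) therefore cannot be removed under Assumption 3.1 alone.

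### B. Zeno solutions defeat the original timer

Let $\dot\xi=u_p$, with $\mathcal A_1=\{1\}$ and $h_1(\xi)=\xi-1$. Each $\mathcal K_i$ applies $u_p=-h_i(\xi)$ on $C_i=\mathbb R$. Let $D_0=\emptyset$ and $D_1=\{1\}$, where the jump of $\mathcal K_1$ changes nothing.

Assumption 3.1 holds with $\gamma_i(s)=s$, $\varepsilon_{0,a}=3$ and $\varepsilon_{0,b}=4$, since $\Gamma=[0,2]$. There are no dead ends.

Start from $\xi=1$, $q=1$ and $z_0=z_1=\tau=0$. For every choice of parameters, $\mathcal H^\circ_{cl}$ has a constant solution that jumps forever and does not converge to $\mathcal A_s$. In $\mathcal H_{cl}$, each such jump advances the timer, and a switch is forced once $\tau>\tau^*$.

## V. Conclusion

Under Assumption 3.1, and for controllers without dead ends, the semi-global stability theorem of [1] follows from one scalar comparison and the two inequalities (6). Solutions from the prescribed compact set switch at most twice. The original supervisor suffices when its idle variables start at rest and the individual closed loops have no Zeno solutions. Two small changes to its controller jumps remove the non-Zeno requirement and preserve well-posedness.
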